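# Relaxed inertial algorithms with the Itakura–Saito divergence and Shapiro's cyclic inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine when the ordinary relaxed inertial point $(1-\theta)x_n+\theta x_{n-1}$, with constant $\theta$ and no safeguard, can be used with the Itakura–Saito divergence. We work in finite dimension with any log-determinant barrier whose domain contains the feasible set. Let $\theta_*=0.4749\ldots$ solve $\theta(1+\theta)e^{(1-\theta)/(1+\theta)}=1$. For $0<\theta\le\theta_*$, a proximal algorithm and, on compact feasible sets, a projection-type extragradient algorithm converge for every solvable variational inequality with a continuous pseudomonotone mapping. For each $\theta\in(\theta_*,1)$, both can fail with the Itakura–Saito divergence and a monotone Lipschitz mapping. For $\theta=1/2$ and this divergence, the second algorithm has an orbit of least period $N\ge2$ on some pseudomonotone problem exactly when Shapiro's cyclic inequality fails, that is, for even $N\ge14$ and odd $N\ge25$. The same threshold governs the Halpern-type subgradient extragradient and Tseng algorithms on compact sets with a small line search parameter, although there the counterexample is pseudomonotone only with respect to its solution.

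**Keywords:** Bregman divergence; Relaxed inertia; Variational inequality problem; Pseudomonotone mapping; Shapiro's inequality

**Mathematics Subject Classification:** 47J25, 47J20, 65K15, 26D15.

## 1 Introduction

Variational inequalities go back to the work of Hartman and Stampacchia [14] in 1966, and they now serve as a common model for optimization, saddle point and equilibrium problems. Given a closed convex set $C\subset\mathbb R^m$ and a mapping $A$, the *variational inequality problem* (VIP) asks for a point $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
We write $S$ for its solution set. Standard methods include the extragradient method [17], the subgradient extragradient method [4], Tseng's method [24] and the projection-type method of Solodov and Tseng [21].

Alvarez and Attouch [1] added an inertial extrapolation to the proximal point algorithm. Chbani and Riahi [5] replaced the extrapolation by the *relaxed inertial* point
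$$u_n=(1-\theta)x_n+\theta x_{n-1}.\tag{1.2}$$
In 2022, Jolaoso, Sunthrayuth, Cholamjiak and Cho [15] combined this idea with the Bregman divergence $D_f$. They moved the average to the dual space,
$$u_n=\nabla f^*\big((1-\theta_n)\nabla f(x_n)+\theta_n\nabla f(x_{n-1})\big),\tag{1.3}$$
with $\theta_n\in[0,1/2]$ and a safeguard that forces the inertial term to vanish. The reason for (1.3) is the estimate
$$D_f(p,u_n)\le(1-\theta_n)D_f(p,x_n)+\theta_nD_f(p,x_{n-1}).\tag{1.4}$$

Five divergences are considered in [15]. Four of them (Kullback–Leibler, Fermi–Dirac, Mahalanobis and Euclidean) are convex in the second variable, so (1.4) also holds for the original average (1.2). The Itakura–Saito divergence is the exception: in one variable, $D_f(p,\cdot)$ is concave on $(2p,\infty)$. This suggests the following question.

*Can the original average (1.2) be used with the Itakura–Saito divergence, without a safeguard, throughout the range $\theta\le1/2$?*

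Averages in the primal space are usually controlled by convexity of $D_f$ in its second variable [2] or by a triangle scaling property [10, 13]. The recent minimization method of Scieur [20] covers the Itakura–Saito kernel, with a rate that depends on a distortion factor measured along the iterates. For the problem (VIP), the Bregman golden ratio method [22] averages in the dual space, as [15] does. We know of no earlier convergence theorem or counterexample that addresses the question.

The answer is no, but only just. It depends on Shapiro's cyclic inequality for positive $N$-periodic sequences,
$$\sum_{j=1}^N\frac{s_{j+1}}{s_j+s_{j-1}}\ge\frac N2,\tag{1.5}$$
and on its weighted form. Put
$$\psi(\theta)=\ln\big(\theta(1+\theta)\big)+\frac{1-\theta}{1+\theta}.$$
This function is strictly increasing on $(0,1)$, and we denote its zero by $\theta_*=0.4749\ldots$

Our contributions are the following.

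(1) For $0<\theta\le\theta_*$, we construct a Lyapunov function for (1.2) that is valid for every log-determinant barrier. It gives convergence of a proximal algorithm and, for compact $C$, of a projection-type extragradient algorithm (Theorem 3.5).

(2) For $\theta_*<\theta<1$ and the Itakura–Saito divergence in a suitable dimension, the first algorithm can be unbounded and the second can cycle, even for monotone Lipschitz mappings (Theorem 3.7). For $\theta=1/2$, we find all periods of the second algorithm on pseudomonotone problems (Theorem 3.8).

(3) The two Halpern-type algorithms of [15] converge with (1.2) when $0<\theta\le\theta_*$, $C$ is compact and the line search parameter is small. This range is sharp for mappings that are pseudomonotone with respect to the solution set (Theorems 3.9 and 3.10).

The scalar inequalities behind these results are classical in substance. Drinfeld [8] found the best asymptotic constant in (1.5), and Godunova and Levin [11] treated weighted sums. Lemmas 2.5 and 2.6 use Drinfeld's rearrangement argument and his extremal sequences, and we prove them in the form that we need.

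## 2 Preliminaries

Let $M$ be an injective affine map from $\mathbb R^m$ to the real symmetric $d\times d$ matrices, and suppose that $\Omega=\{x:M(x)\succ0\}$ is nonempty. The associated *log-determinant barrier* is
$$f(x)=-\ln\det M(x),\quad x\in\Omega.$$
For points $x,y,z,u,p$, we write $X,Y,Z,U,P$ for their images under $M$. Then
$$\langle\nabla f(x),y-z\rangle=-\operatorname{tr}\big(X^{-1}(Y-Z)\big).\tag{2.1}$$
The Bregman divergence $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ equals $\sum_i(\zeta_i-1-\ln\zeta_i)$, where the $\zeta_i$ are the eigenvalues of $Y^{-1}X$. Hence its sublevel sets in either variable are compact subsets of $\Omega$.

The Hessian of $f$ is positive definite, so $\nabla f$ is strongly monotone and Lipschitz on compact convex subsets of $\Omega$. Moreover, $\nabla f$ is a diffeomorphism of $\Omega$ onto an open convex set, with inverse $\nabla f^*$ (see [18, Theorem 26.5]).

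**Example 2.1.** The choice $M(x)=\operatorname{diag}(x)$ gives $f^{IS}(x)=-\sum_i\ln x_i$, which generates the *Itakura–Saito divergence*. Other choices give the logarithmic barrier of a polytope and the LogDet divergence of positive definite matrices.

We use the three-point identity
$$\langle\nabla f(z)-\nabla f(u),z-p\rangle=D_f(p,z)+D_f(z,u)-D_f(p,u).\tag{2.2}$$
If a closed convex set $H$ meets $\Omega$, the *Bregman projection* $z=\Pi_H^f(u)$ minimizes $D_f(\cdot,u)$ over $H\cap\Omega$. It is the unique point of this set such that
$$\langle\nabla f(z)-\nabla f(u),z-x\rangle\le0,\quad\forall x\in H.\tag{2.3}$$

**Definition 2.2.** A mapping $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *pseudomonotone with respect to $S$* if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$ and $p\in S$.

The first property implies the second. The product of a monotone mapping and a positive function is pseudomonotone.

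**Lemma 2.3.** ([7, 23]; see also [19]) *Inequality (1.5) holds for all positive $N$-periodic sequences if and only if $N$ is even and at most $12$, or odd and at most $23$.*

The published proof is partly computer-assisted. We use this lemma only to list the periods in Theorem 3.8.

**Lemma 2.4.** *Let $c>0$, and let the pairs $(x_i,a_i)\in\mathbb R^m\times\mathbb R^m$ satisfy $\langle a_i-a_j,x_i-x_j\rangle\ge c\|a_i-a_j\|^2$. Then $Ax_i=a_i$ for some monotone Lipschitz mapping $A$ on $\mathbb R^m$. A finite family with $\langle a_i-a_j,x_i-x_j\rangle>0$ for $i\ne j$ has a strongly monotone Lipschitz extension.*

*Proof.* The map $x_i\mapsto x_i-2ca_i$ is nonexpansive. By Kirszbraun's theorem [16], it has a nonexpansive extension $T$ to $\mathbb R^m$, and we take $A=(I-T)/(2c)$. For the last claim, apply this to $(x_i,a_i-\varepsilon x_i)$ with small $\varepsilon>0$, and add $\varepsilon I$. □

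For $\theta\in(0,1)$ and $s>0$, set
$$g(s)=\frac{s}{(1-\theta)s+\theta},\qquad\varphi(s)=s\,g(s).$$

**Lemma 2.5.** *If $0<\theta\le\theta_*$, then there is a function $h:(0,\infty)\to\mathbb R$ such that*
$$t\,g(s)-1\ge(1+\theta)\ln t+h(t)-h(s),\quad\forall s,t>0.\tag{2.4}$$
*It is bounded below, continuous at $1$, and satisfies $h(1)=0$.*

*Proof.* First, we show that
$$t\,g(s)+s\,g(t)\ge2+(1+\theta)\ln(st).\tag{2.5}$$
Fix $\rho=st$. The left side equals
$$\frac{\rho\,[(1-\theta)(s+t)+2\theta]}{(1-\theta)^2\rho+\theta(1-\theta)(s+t)+\theta^2},$$
which is a monotone function of $s+t\in[2\sqrt\rho,\infty)$. It is therefore at least $\min\{2\varphi(\sqrt\rho),\rho/\theta\}$. For the first value, we use
$$\varphi(r)\ge2r-\big((1-\theta)r+\theta\big)=1+(1+\theta)(r-1)\ge1+(1+\theta)\ln r.$$
For the second, we have
$$\min_{\rho>0}\big\{\rho/\theta-2-(1+\theta)\ln\rho\big\}=-(1+\theta)\psi(\theta),\tag{2.6}$$
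where the minimum is attained at $\rho=\theta(1+\theta)$. Since $\psi(\theta)\le0$, this proves (2.5).

Put $c(s,t)=t\,g(s)-1-(1+\theta)\ln t$. Consider positive numbers $r_0,\dots,r_k$ with $r_k=r_0$, and let $r_{(1)}\le\dots\le r_{(k)}$ be the ordered values of $r_1,\dots,r_k$. Since $g$ is increasing, the rearrangement inequality gives
$$\sum_{i=1}^k r_i\,g(r_{i-1})\ge\sum_{i=1}^k r_{(k+1-i)}\,g(r_{(i)})\ge k+(1+\theta)\sum_{i=1}^k\ln r_i.$$
In the last step, we paired the terms $i$ and $k+1-i$ and used (2.5). Thus the sum of $c$ along every closed chain is nonnegative.

As in Rockafellar's construction of a potential for a cyclically monotone mapping [18, Theorem 24.8], define
$$h(t)=\inf\Big\{\sum_{i=1}^kc(r_{i-1},r_i):k\ge1,\ r_0=1,\ r_k=t\Big\}.$$
Appending one step gives $h(t)\le h(s)+c(s,t)$, which is (2.4). Closing the chain, and using the chain of length one, gives
$$1-g(t)=-c(t,1)\le h(t)\le c(1,t)=t-1-(1+\theta)\ln t.$$
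Since $g\le1/(1-\theta)$, the remaining claims follow. □

For a positive $N$-periodic sequence $\{s_j\}$ with $N\ge3$, we write
$$t_j=(1-\theta)s_j+\theta s_{j-1},\qquad b_j=\frac1{s_{j+1}}-\frac1{t_j},\qquad\delta=N-\sum_{j=1}^N\frac{s_{j+1}}{t_j}.$$
We call the sequence *violating* if $\delta>0$. For $\theta=1/2$, this means that (1.5) fails.

**Lemma 2.6.** *If $\theta_*<\theta<1$, then there is a violating sequence such that*
$$\sum_{j=1}^Nb_jt_{j+i}<\sum_{j=1}^Nb_jt_j\quad\text{for }i=1,\dots,N-1.\tag{2.7}$$

*Proof.* Choose $\rho\in(0,1)$ with $\rho/\theta-2<(1+\theta)\ln\rho$. By (2.6), $\rho=\theta(1+\theta)$ works if $\theta\le1/2$. Any $\rho$ close to $1$ works if $\theta>1/2$.

Put $r=\rho^{-1/L}$. Since $\varphi(1)=1$ and $\varphi'(1)=1+\theta$, we can fix a large integer $L$ such that
$$\Theta:=L(\varphi(r)-1)+\rho/\theta-2<0\quad\text{and}\quad\theta<1-\theta+\theta/r.$$
Consider the nonnegative sequence with period $N=kL+2k$ given by
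$$r,\ r^2,\ \dots,\ r^{kL},\ 0,\ r^{(k-1)L},\ 0,\ r^{(k-2)L},\ \dots,\ 0,\ 1.$$
All $t_j$ are positive, and $t_{kL}$ is strictly larger than the others in a period. Among the quotients $s_{j+1}/t_j$, one equals $r/(1-\theta)$, $kL-1$ equal $\varphi(r)$, $k$ equal $\rho/\theta$, and the rest vanish. Hence
$$\delta=-k\Theta+\varphi(r)-\frac r{1-\theta}>0$$
for large $k$.

Replace the zeros by small positive numbers, and then let $s_{kL+1}$ alone decrease to $0$. The sequence remains violating, $b_{kL}\to+\infty$, and the other $b_j$ stay bounded. The differences $t_{kL}-t_{kL+i}$ have positive limits, so (2.7) eventually holds. □

## 3 Algorithms and their convergence

We work under the following assumptions.

**Assumption A1.** The function $f$ is a log-determinant barrier with domain $\Omega\subset\mathbb R^m$.

**Assumption A2.** The set $C$ is convex, closed in $\mathbb R^m$, and contained in $\Omega$.

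**Assumption A3.** The mapping $A:\Omega\to\mathbb R^m$ is continuous, $S\ne\emptyset$, and $A$ is pseudomonotone with respect to $S$.

**Remark 3.1.** Assumption A3 holds for every solvable problem with a continuous pseudomonotone mapping. By Minty's argument, it implies that $S=\{p\in C:\langle Ay,y-p\rangle\ge0,\ \forall y\in C\}$. Hence $S$ is closed and convex.

The first algorithm combines (1.2) with the Bregman proximal step [9].

> **Algorithm 1: Relaxed inertial proximal algorithm**
>
> **Step 0.** Choose $\theta\in(0,1)$, $\gamma>0$ and $x_0,x_1\in\Omega$.
>
> **Step 1.** Set $u_n=(1-\theta)x_n+\theta x_{n-1}$.
>
> **Step 2.** Find $x_{n+1}\in C$ such that
> $$\langle\gamma Ax_{n+1}+\nabla f(x_{n+1})-\nabla f(u_n),x-x_{n+1}\rangle\ge0,\quad\forall x\in C.\tag{3.1}$$

For the other algorithms, $C$ is compact. Given $u\in\Omega$ and $\lambda>0$, let $y=y(u,\lambda)$ minimize $\lambda\langle Au,\cdot\rangle+D_f(\cdot,u)$ over $C$. Equivalently,
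$$\langle\nabla f(u)-\lambda Au-\nabla f(y),x-y\rangle\le0,\quad\forall x\in C.\tag{3.2}$$
A *line search* at $u$ returns the first $\lambda\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ that passes a given test. We use two tests:
$$\lambda\langle Au-Ay,u-y\rangle\le\mu\langle\nabla f(u)-\nabla f(y),u-y\rangle,\tag{3.3}$$
$$\lambda\|Au-Ay\|\le\mu\|u-y\|.\tag{3.4}$$
The second algorithm uses a Bregman form of the separating half-space of [21].

> **Algorithm 2: Relaxed inertial projection-type extragradient algorithm**
>
> **Step 0.** Choose $\theta,l,\mu\in(0,1)$, $\gamma>0$ and $x_0,x_1\in\Omega$.
>
> **Step 1.** Set $u_n=(1-\theta)x_n+\theta x_{n-1}$. Find $\lambda_n$ by the line search (3.3) at $u_n$, and set $y_n=y(u_n,\lambda_n)$.
>
> **Step 2.** Set
> $$w_n=\nabla f(u_n)-\nabla f(y_n)+\lambda_n(Ay_n-Au_n),\qquad H_n=\{x:\langle w_n,x-y_n\rangle\le0\}.$$
>
> **Step 3.** Compute $x_{n+1}=\Pi^f_{H_n}(u_n)$.

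**Lemma 3.2.** *Suppose that Assumptions A1–A3 hold, with $C$ compact whenever a line search is used.*

*(1) Both line searches terminate. If $v_k\to\bar v\in\Omega$, $\lambda_k$ is the step returned at $v_k$, and $v_k-y(v_k,\lambda_k)\to0$, then $\bar v\in S$.*

*(2) Algorithms 1 and 2 are well defined and satisfy*
$$\langle\nabla f(x_{n+1})-\nabla f(u_n),x_{n+1}-p\rangle\le0,\quad\forall p\in S.\tag{3.5}$$

*Proof.* (1) Suppose that $v_k\to\bar v\in\Omega$, that $\lambda_k'\to0$, and that the trial points $y_k'=y(v_k,\lambda_k')$ are rejected. By strong monotonicity of $\nabla f$ on compact sets, either test gives
$$c\|v_k-y_k'\|<\lambda_k'\|Av_k-Ay_k'\|$$
for some $c>0$. Thus $v_k-y_k'\to0$. By continuity of $A$, it then follows that $\|v_k-y_k'\|/\lambda_k'\to0$. Since $\nabla f$ is locally Lipschitz, we may divide (3.2) by $\lambda_k'$ and pass to the limit, which gives $\bar v\in S$.

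Taking $v_k$ constant shows that the search terminates at every point outside $S$. At $u\in S$, we have $y(u,\gamma)=u$, and the first trial is accepted. For the last claim, pass to the limit in (3.2) if $\limsup\lambda_k>0$. Otherwise, apply the preceding paragraph with $\lambda_k'=\lambda_k/l$.

(2) For Algorithm 1, fix $p\in S$ and $R>D_f(p,u_n)$. A continuous variational inequality on a nonempty compact convex set has a solution [14]. So we can solve (3.1) with $C$ replaced by $\{x\in C:D_f(x,u_n)\le R\}$. Taking $x=p$ and using Assumption A3 and (2.2), we obtain $D_f(x_{n+1},u_n)\le D_f(p,u_n)<R$. The added constraint is thus inactive, and (3.1) holds on $C$. For any solution of (3.1), the choice $x=p$ gives (3.5).

For Algorithm 2, (3.2) and Assumption A3 give
$$\langle w_n,p-y_n\rangle\le\lambda_n\langle Ay_n,p-y_n\rangle\le0.\tag{3.6}$$
Hence $S\subset H_n$, and (3.5) follows from (2.3). □

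Inequality (3.5) is the defining property of the class $\mathfrak B$ of [3]. We now construct a Lyapunov function that combines it with (1.2). Fix $p\in\Omega$ and define
$$F(x)=\operatorname{tr}(X^{-1}P),\qquad J(x,y)=(1-\theta)F(y)+\theta F(x)-F\big((1-\theta)y+\theta x\big).$$
By (2.1),
$$\langle\nabla f(z)-\nabla f(u),z-p\rangle=\operatorname{tr}(U^{-1}Z)-d+F(z)-F(u).$$
For $u=(1-\theta)y+\theta x$, this becomes
$$\begin{aligned}\langle\nabla f(z)-\nabla f(u),z-p\rangle={}&\operatorname{tr}(U^{-1}Z)-d+J(x,y)\\&+[F(z)+\theta F(y)]-[F(y)+\theta F(x)].\end{aligned}\tag{3.7}$$
The brackets telescope along an orbit. For $f=f^{IS}$, the trace terms add up to weighted Shapiro sums, one for each coordinate.

**Lemma 3.3.** *Let $0<\theta<1$. Then $J(x,y)\ge0$, with equality only if $x=y$. If $\{y_k\}$ lies in a compact subset of $\Omega$ and $J(x_k,y_k)\to0$, then $x_k-y_k\to0$. For each compact $K\subset\Omega$, there is $c_K>0$ such that $J(x,y)\ge c_K\|x-y\|^2$ whenever $x,y,p\in K$.*

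*Proof.* With $R=Y^{-1/2}XY^{-1/2}$, we have $J(x,y)=\operatorname{tr}\big(Y^{-1/2}PY^{-1/2}\,\omega(R)\big)$, where
$$\omega(r)=1-\theta+\frac\theta r-\frac1{1-\theta+\theta r}=\frac{\theta(1-\theta)(r-1)^2}{r(1-\theta+\theta r)}.$$
The function $\omega$ is bounded away from zero outside each neighborhood of $1$. On compact subsets of $(0,\infty)$, it dominates a positive multiple of $(r-1)^2$. The claims follow because $Y^{-1/2}PY^{-1/2}$ is uniformly positive definite on compact sets and $M$ is injective. □

**Lemma 3.4.** *Let $0<\theta\le\theta_*$ and $p\in\Omega$. There is a function $E:\Omega\times\Omega\to\mathbb R$ such that, for all $x,y,z\in\Omega$ and $u=(1-\theta)y+\theta x$,*
$$E(y,z)+\tfrac12J(x,y)+\tfrac12J(y,z)\le E(x,y)+\langle\nabla f(z)-\nabla f(u),z-p\rangle.\tag{3.8}$$
*Moreover:*

*(1) $E$ is continuous at each point $(y,y)$, and $E(y,y)=(1+\theta)D_f(p,y)$;*

*(2) $E(x,y)\ge J(y,p)\ge0$;*

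*(3) an upper bound on $E(x,y)$ confines $y$ to a compact subset of $\Omega$.*

*Proof.* Let $\xi_1(x,y),\dots,\xi_d(x,y)$ be the eigenvalues of $X^{-1}Y$. With $h$ from Lemma 2.5, put $W(x,y)=\sum_ih(\xi_i(x,y))$. We have
$$\operatorname{tr}(U^{-1}Z)=\operatorname{tr}\big[(Y^{-1/2}ZY^{-1/2})(Y^{1/2}U^{-1}Y^{1/2})\big].$$
Both factors are symmetric. The first has eigenvalues $\xi_i(y,z)$. The second equals $\big((1-\theta)I+\theta Y^{-1/2}XY^{-1/2}\big)^{-1}$ and has eigenvalues $g(\xi_j(x,y))$. Therefore
$$\operatorname{tr}(U^{-1}Z)=\sum_{i,j}\pi_{ij}\,\xi_i(y,z)\,g(\xi_j(x,y)),$$
where the $\pi_{ij}$ are the squared inner products of two orthonormal eigenbases. The matrix $(\pi_{ij})$ is doubly stochastic, and $\sum_i\ln\xi_i(y,z)=f(y)-f(z)$. Thus (2.4) yields
$$\operatorname{tr}(U^{-1}Z)-d\ge(1+\theta)\big(f(y)-f(z)\big)+W(y,z)-W(x,y).\tag{3.9}$$
Define
$$E(x,y)=F(y)+\theta F(x)-\tfrac12J(x,y)+W(x,y)+(1+\theta)\big(f(p)-f(y)-d\big).$$
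Substituting (3.9) into (3.7) gives (3.8).

Property (1) follows from the continuity of $h$ at $1$, from $h(1)=0$, and from $D_f(p,y)=F(y)+f(p)-f(y)-d$.

For (2), apply (3.8) to the triples $(x,y,p)$ and $(y,p,p)$. Both inner products vanish and $E(p,p)=0$, so adding the two inequalities gives the claim.

For (3), note that $J(x,y)\le F(y)+\theta F(x)$ and that $W$ is bounded below. If the $\zeta_i$ are the eigenvalues of $P^{-1}Y$, then
$$E(x,y)\ge\sum_{i=1}^d\Big(\frac1{2\zeta_i}+(1+\theta)\ln\zeta_i\Big)-\text{const}.$$
Hence a bound on $E$ keeps all $\zeta_i$ in a compact subset of $(0,\infty)$. □

From now on, we write $E_n=E(x_{n-1},x_n)$ and $J_n=J(x_{n-1},x_n)$.

**Theorem 3.5.** *Suppose that Assumptions A1–A3 hold and $0<\theta\le\theta_*$. Then every sequence generated by Algorithm 1 converges to a point of $S$. If $C$ is compact, the same holds for Algorithm 2.*

*Proof.* Let $p\in S$. From (3.5) and (3.8),
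$$E_{n+1}+\tfrac12(J_n+J_{n+1})\le E_n.$$
By Lemma 3.4, $\{E_n\}$ converges, $J_n\to0$, and $\{x_n\}$ lies in a compact subset of $\Omega$. Lemma 3.3 gives $x_n-x_{n-1}\to0$, and so $x_{n+1}-u_n\to0$. By Lemma 3.4(1), $\{D_f(p,x_n)\}$ converges.

Let $\bar x$ be a cluster point of $\{x_n\}$. For Algorithm 1, passing to the limit in (3.1) gives $\bar x\in S$. For Algorithm 2, the sequence $\{w_n\}$ is bounded, and (3.3) and $x_{n+1}\in H_n$ give
$$(1-\mu)\langle\nabla f(u_n)-\nabla f(y_n),u_n-y_n\rangle\le\langle w_n,u_n-y_n\rangle\le\langle w_n,u_n-x_{n+1}\rangle\to0.$$
Hence $u_n-y_n\to0$, and $\bar x\in S$ by Lemma 3.2(1).

In both cases, we may take $p=\bar x$. Then $D_f(\bar x,x_n)\to0$, and so $x_n\to\bar x$. □

**Remark 3.6.** (1) With the dual average (1.3), both algorithms converge for every constant $\theta\in(0,1)$. Indeed, (1.4), (2.2) and (3.5) show that $D_f(p,x_n)+\theta D_f(p,x_{n-1})$ decreases by at least $D_f(x_{n+1},u_n)$ at each step. Consequently,
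$$\nabla f(x_{n+1})-\nabla f(x_n)=-\theta\big(\nabla f(x_n)-\nabla f(x_{n-1})\big)+o(1).$$
Thus $x_n-x_{n-1}\to0$, and the proof ends as above. The failures below are therefore caused by the choice of average.

(2) Summing (3.9) over a period gives, for $0<\theta\le\theta_*$ and any $N$-periodic sequence of positive definite $d\times d$ matrices,
$$\sum_{n=1}^N\operatorname{tr}\big[X_{n+1}\big((1-\theta)X_n+\theta X_{n-1}\big)^{-1}\big]\ge Nd.$$
Trace inequalities of this kind with equal weights are studied in [6].

Next, we show that $\theta_*$ cannot be increased. Let $f=f^{IS}$, and let $\{s_j\}$ be a violating sequence. We may assume that, within a period, the $2N$ numbers $s_j,t_j$ are distinct and the $N$ numbers $b_j$ are distinct. Indeed, each excluded equality is the vanishing of a nonzero rational function, and small perturbations preserve both $\delta>0$ and (2.7) when it holds.

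We place the cyclic shifts of the sequence in $\mathbb R^N$, a device also used for heavy-ball cycles in [12]:
$$\bar x_n=(s_{n+i})_{i=1}^N,\qquad\bar u_n=(t_{n+i})_{i=1}^N,\qquad a_n=(b_{n+i})_{i=1}^N.$$
Then $\bar u_n=(1-\theta)\bar x_n+\theta\bar x_{n-1}$ and, with $\mathbf 1=(1,\dots,1)$,
$$a_n=\nabla f(\bar u_n)-\nabla f(\bar x_{n+1}),\qquad\langle a_n,\bar x_{n+1}\rangle=\delta,\qquad B:=\langle a_n,\mathbf 1\rangle>0.\tag{3.10}$$
The last inequality follows from the strict convexity of $s\mapsto1/s$.

**Theorem 3.7.** *Let $\theta_*<\theta<1$, $\gamma>0$ and $l,\mu\in(0,1)$. For $f=f^{IS}$ in suitable dimensions, there are problems satisfying Assumptions A1–A3 such that:*

*(1) $A$ is monotone and Lipschitz, and Algorithm 1 has an unbounded orbit;*

*(2) $A$ is strongly monotone and Lipschitz, $C$ is a compact box, and Algorithm 2 has a nonconstant periodic orbit.*

*Proof.* We use the sequence of Lemma 2.6.

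(1) The pairs $(\bar x_{n+1},a_n)$ need not form a monotone set. We correct this by adding one rapidly growing coordinate. For large $\tau>1$, put $\kappa=\varphi(\tau)-1$ and $k=\lceil(\kappa+2)/\delta\rceil$. In $\mathbb R^{1+kN}$, let
$$x_n=(\tau^n,\bar x_n,\dots,\bar x_n),$$
with $k$ copies of $\bar x_n$. With $u_n$ given by (1.2), we obtain the bounded sequence
$$\hat a_n:=\nabla f(u_n)-\nabla f(x_{n+1})=(-\kappa\tau^{-n-1},a_n,\dots,a_n).$$
Let $c_0=\max_{n,i}|\langle a_n-a_i,\bar x_{n+1}-\bar x_{i+1}\rangle|$. For $n\ne i$,
$$\langle\hat a_n-\hat a_i,x_{n+1}-x_{i+1}\rangle\ge\kappa(\tau^{n-i}+\tau^{i-n}-2)-kc_0\ge\kappa(\tau-2)-kc_0.$$
As $\tau\to\infty$, we have $\kappa\to\infty$ and $k=O(\kappa)$. We can therefore fix $\tau$ so that the right side is at least $1$.

Let $p=\varepsilon\mathbf 1$, where $0<\varepsilon<\min\{1,\min_js_j,1/(kB)\}$. By (3.10),
$$\langle\hat a_n,x_{n+1}-p\rangle\ge k\delta-\kappa-\varepsilon kB\ge1.$$
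Since $\{\hat a_n\}$ is bounded, Lemma 2.4 gives a monotone Lipschitz mapping with $Ap=0$ and $\gamma Ax_{n+1}=\hat a_n$ for all $n\ge1$.

Take $C=[\varepsilon,\infty)^{1+kN}$. Then $p\in S$, and $x_{n+1}$ solves (3.1). This solution is unique because $\gamma A+\nabla f$ is strictly monotone. Hence Algorithm 1 generates the unbounded sequence $\{x_n\}$.

(2) Put $q=(\delta/B)\mathbf 1$ and, for small $\eta>0$,
$$\bar y_n=q+\eta\Big(a_n-\frac{\|a_n\|^2}{B}\mathbf 1\Big)\in\Omega.$$
Then $\langle a_n,\bar y_n\rangle=\langle a_n,q\rangle=\delta$ and $\bar y_n-\bar y_i=\eta(a_n-a_i)$. The numbers
$$\Delta=\langle\nabla f(\bar u_n)-\nabla f(q),\bar u_n-q\rangle,\qquad\Lambda=\langle a_n,\bar u_n-q\rangle,\qquad\Lambda'=\max_i\langle a_n,\bar u_i-q\rangle$$
do not depend on $n$. They are positive, since $\bar u_n\neq q$ and $\Lambda'\ge\Lambda=\langle a_n,\bar u_n-\bar x_{n+1}\rangle>0$.

For $0<c<\Delta/\Lambda'$, prescribe
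$$\gamma A\bar u_n=\nabla f(\bar u_n)-\nabla f(\bar y_n),\qquad\gamma A\bar y_n=c\,a_n.\tag{3.11}$$
These finitely many pairs are strictly monotone for small $\eta$. Indeed, for $n\not\equiv i\pmod N$,
$$\gamma\langle A\bar y_n-A\bar y_i,\bar y_n-\bar y_i\rangle=c\eta\|a_n-a_i\|^2>0,$$
$$\lim_{\eta\to0}\gamma\langle A\bar u_n-A\bar u_i,\bar u_n-\bar u_i\rangle=\langle\nabla f(\bar u_n)-\nabla f(\bar u_i),\bar u_n-\bar u_i\rangle>0,$$
and, for all $n$ and $i$,
$$\lim_{\eta\to0}\gamma\langle A\bar u_i-A\bar y_n,\bar u_i-\bar y_n\rangle=\Delta-c\langle a_n,\bar u_i-q\rangle>0.$$
Extend $A$ by Lemma 2.4, and let $C\subset\Omega$ be a compact box containing all $\bar y_n$. The problem is solvable because $C$ is compact.

By (3.2) and (3.11), $y(\bar u_n,\gamma)=\bar y_n$. For small $\eta$, this trial passes (3.3) provided that
$$\Delta-c\Lambda<\mu\Delta.\tag{3.12}$$
Condition (2.7) gives $\Lambda'=\Lambda$, so (3.12) holds if $c$ was chosen close enough to $\Delta/\Lambda$. Then $w_n=ca_n$ and $H_n=\{x:\langle a_n,x\rangle\le\delta\}$. By (3.10) and (2.3), $\Pi^f_{H_n}(\bar u_n)=\bar x_{n+1}$. Thus $\{\bar x_n\}$ is an orbit of Algorithm 2. □

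At the endpoint $\theta=1/2$ of the range used in [15], we can identify all periods.

**Theorem 3.8.** *Let $f=f^{IS}$, $\theta=1/2$, $\gamma>0$ and $l,\mu\in(0,1)$. For $N\ge2$, the following are equivalent:*

*(1) in some dimension, there are a compact convex set $C\subset\Omega$ and a continuous pseudomonotone mapping $A$ for which Algorithm 2 has an orbit of least period $N$;*

*(2) inequality (1.5) fails for some positive $N$-periodic sequence;*

*(3) $N\in\{14,16,18,20,22\}$ or $N\ge24$.*

*Proof.* Statements (2) and (3) are equivalent by Lemma 2.3.

Assume (1), and let $p\in S$. Sum (3.7) over a period and use (3.5). Writing $x_{n,i}$ for the coordinates of $x_n$, we obtain
$$\sum_{i=1}^m\Big(\sum_{n=1}^N\frac{2x_{n+1,i}}{x_{n,i}+x_{n-1,i}}-N\Big)\le-\sum_{n=1}^NJ_n<0.$$
Hence some coordinate violates (1.5).

Assume (2), and repeat the construction of Theorem 3.7(2) with a violating sequence of period $N$. Condition (2.7) was used there only to obtain (3.12). Without it, fix any $c\in(0,\Delta/\Lambda')$ and a small $\eta$. Multiply the resulting monotone mapping by a positive continuous function that equals $1$ at each $\bar u_n$ and $\Delta/(c\Lambda)$ at each $\bar y_n$.

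The new mapping is pseudomonotone and satisfies (3.11) with $c$ replaced by $\Delta/\Lambda$. Thus (3.12) holds, while $H_n$ is unchanged. The orbit $\{\bar x_n\}$ has least period $N$ because the $s_j$ are distinct. □

Finally, we consider the two main algorithms of [15], with (1.2) in place of (1.3) and with no safeguard or stopping test. We write their steps as minimization problems, which agree with the formulas of [15] whenever those are defined.

> **Algorithms 3 and 4: Halpern-type subgradient extragradient and Tseng algorithms with the average (1.2)**
>
> **Step 0.** Choose $\theta,l\in(0,1)$, $\gamma,\mu>0$, $x_0,x_1\in\Omega$, and $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
>
> **Step 1.** Set $u_n=(1-\theta)x_n+\theta x_{n-1}$. Find $\lambda_n$ by the line search (3.4) at $u_n$, and set
> $$y_n=y(u_n,\lambda_n),\qquad\nu_n=\nabla f(u_n)-\lambda_nAu_n-\nabla f(y_n),\qquad e_n=\lambda_n(Ay_n-Au_n).$$
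>
> **Step 2 (Algorithm 3).** Let $z_n$ minimize $\lambda_n\langle Ay_n,\cdot\rangle+D_f(\cdot,u_n)$ over $T_n=\{z\in\Omega:\langle\nu_n,z-y_n\rangle\le0\}$.
>
> **Step 2 (Algorithm 4).** Let $z_n$ minimize $\langle e_n,\cdot\rangle+D_f(\cdot,y_n)$ over $\Omega$.
>
> **Step 3.** Compute $x_{n+1}=\nabla f^*\big(\alpha_n\nabla f(x_1)+(1-\alpha_n)\nabla f(z_n)\big)$.

**Theorem 3.9.** *Suppose that Assumptions A1–A3 hold, $C$ is compact and $0<\theta\le\theta_*$. There is $\mu_0>0$, depending only on $f,C,\theta,x_0,x_1$, such that for $0<\mu\le\mu_0$, Algorithms 3 and 4 are well defined and $x_n\to\Pi_S^f(x_1)$.*

*Proof.* First, we confine the iterates to a compact set. Choose $r>0$ such that $K_0=\{x:\operatorname{dist}(x,C)\le r\}\subset\Omega$. Let $K\subset\Omega$ be a compact convex set containing $x_0$ and all points
$$\nabla f^*\big(\alpha\nabla f(x_1)+(1-\alpha)\nabla f(z)\big),\qquad\alpha\in[0,1],\ z\in K_0.$$
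Choose $\sigma,L>0$ with $\sigma I\preceq\nabla^2f\preceq LI$ on $K$. We require $\mu_0\le\sigma/4$ and $2\mu_0\operatorname{diam}K<\sigma r$.

Suppose that $x_{n-1},x_n\in K$, so that $u_n\in K$. Up to a constant, the objective in Step 2 of Algorithm 4 is $D_f(z,y_n)+\langle e_n,z-y_n\rangle$. In Algorithm 3, it has the additional term $-\langle\nu_n,z-y_n\rangle$, which is nonnegative on $T_n$. Both objectives vanish at $y_n$, and at feasible points with $\|z-y_n\|\le r$ they are at least
$$\tfrac\sigma2\|z-y_n\|^2-\|e_n\|\,\|z-y_n\|.$$
By convexity and (3.4), the minimizer exists and satisfies
$$\|z_n-y_n\|\le\frac{2\mu}\sigma\|u_n-y_n\|<r,\qquad\|u_n-y_n\|\le2\|u_n-z_n\|.\tag{3.13}$$
Thus $z_n\in K_0$ and $x_{n+1}\in K$. By induction, all iterates lie in $K$.

Next, let $p=\Pi_S^f(x_1)$ and $w_n=\nu_n+\lambda_nAy_n=\nabla f(u_n)-\nabla f(y_n)+e_n$. We claim that
$$\langle\nabla f(z_n)-\nabla f(u_n),z_n-p\rangle\le\langle w_n,y_n-z_n\rangle\le\frac{16L\mu}\sigma\|u_n-z_n\|^2.\tag{3.14}$$
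In Algorithm 4, we have $\nabla f(u_n)-\nabla f(z_n)=w_n$, so the first inequality follows from (3.6). In Algorithm 3, both $p$ and $z_n$ lie in $T_n$. The optimality of $z_n$ and Assumption A3 bound the left side by
$$\lambda_n\langle Ay_n,p-z_n\rangle\le\lambda_n\langle Ay_n,y_n-z_n\rangle\le\langle w_n,y_n-z_n\rangle.$$
The second inequality in (3.14) follows from (3.13) and $\|w_n\|\le2L\|u_n-y_n\|$.

Put $\beta_n=\alpha_n/(1-\alpha_n)$ and $\Gamma(x)=\langle\nabla f(x)-\nabla f(x_1),x-p\rangle$. Step 3 gives
$$\nabla f(x_{n+1})-\nabla f(z_n)=-\beta_n\big(\nabla f(x_{n+1})-\nabla f(x_1)\big).$$
In particular, $\|x_{n+1}-z_n\|=O(\beta_n)$. Using (3.14) and Young's inequality, we obtain
$$\begin{aligned}\langle\nabla f(x_{n+1})-\nabla f(u_n),x_{n+1}-p\rangle+\beta_n\Gamma(x_{n+1})&=\langle\nabla f(z_n)-\nabla f(u_n),x_{n+1}-p\rangle\\&\le\tfrac{16L\mu}\sigma\|u_n-z_n\|^2+L\|u_n-z_n\|\,\|x_{n+1}-z_n\|\\&\le c_1\mu\|u_n-x_{n+1}\|^2+O(\beta_n^2),\end{aligned}$$
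where $c_1=2+32L/\sigma$, and the implied constant may depend on $\mu$. By Lemma 3.3, $\|u_n-x_{n+1}\|^2\le2(J_n+J_{n+1})/c_K$. If also $\mu_0\le c_K/(8c_1)$, then (3.8) gives
$$E_{n+1}+\tfrac14(J_n+J_{n+1})+\beta_n\Gamma(x_{n+1})\le E_n+O(\beta_n^2).\tag{3.15}$$

Now fix $\varepsilon>0$. We claim that there is $\eta>0$ such that, for all large $n$,
$$E_{n+1}\ge\varepsilon\quad\Longrightarrow\quad E_{n+1}\le E_n-\eta\beta_n.\tag{3.16}$$
Otherwise, (3.15) gives a subsequence along which $E_{n+1}\ge\varepsilon$ and
$$\tfrac14(J_n+J_{n+1})+\beta_n\Gamma(x_{n+1})\le o(\beta_n).$$
Since $\Gamma$ is bounded on $K$, we have $J_n+J_{n+1}\to0$ and $\limsup\Gamma(x_{n+1})\le0$ along this subsequence. By Lemma 3.3 and (3.13), we may assume that $x_{n-1},x_n,x_{n+1},u_n,z_n,y_n$ all tend to one point $\bar x$. Lemma 3.2(1) gives $\bar x\in S$. By (2.3),
$$0\ge\Gamma(\bar x)\ge\langle\nabla f(\bar x)-\nabla f(p),\bar x-p\rangle,$$
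so $\bar x=p$. Then $E_{n+1}\to0$ along the subsequence by Lemma 3.4(1), which is a contradiction.

Since $E_n\ge0$ and $\sum_n\beta_n=\infty$, (3.16) shows that $E_n$ eventually falls below $\varepsilon$ and stays there. Hence $E_n\to0$. By Lemma 3.4(2), $J(x_n,p)\to0$, and Lemma 3.3 gives $x_n\to p$. □

**Theorem 3.10.** *Let $\theta_*<\theta<1$, $\gamma>0$ and $l\in(0,1)$. For $f=f^{IS}$ in a suitable dimension, there are a compact box $C\subset\Omega$, a smooth mapping $A$ satisfying Assumption A3, and points $x_0,x_1$ with the following property. For every $\mu>0$, there is $\bar\alpha>0$ such that Algorithms 3 and 4 do not converge whenever $\sup_n\alpha_n\le\bar\alpha$.*

*Proof.* We use the vectors in (3.10). Let $p=\varepsilon\mathbf 1$ with $0<\varepsilon<\min\{\delta/B,\min_js_j\}$. Then
$$\langle a_n,\bar u_n-p\rangle>\langle a_n,\bar x_{n+1}-p\rangle>0.$$
Define
$$\gamma Ax=a_n\ \text{ near }\bar u_n,\qquad\gamma Ax=a_n+\nabla f(x)-\nabla f(\bar x_{n+1})\ \text{ near }\bar x_{n+1}.$$
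Join these pieces to the mapping $x\mapsto x-p$ by smooth cutoffs supported in small disjoint balls. Then $Ap=0$ and $\langle Ax,x-p\rangle>0$ for $x\ne p$. Let $C\subset\Omega$ be a compact box containing $p$ and all $\bar x_n$ in its interior. It follows that $S=\{p\}$ and that Assumption A3 holds.

If $u_n$ is close to $\bar u_n$, the first trial point satisfies $\nabla f(y_n)=\nabla f(u_n)-a_n$ and is close to $\bar x_{n+1}$. It passes (3.4), because $A\bar u_n=A\bar x_{n+1}$ and $\bar u_n\ne\bar x_{n+1}$. Since $\nu_n=0$, both algorithms give
$$\nabla f(z_n)=\nabla f(u_n)-\gamma Ay_n=\nabla f(\bar x_{n+1}).$$
Thus $z_n=\bar x_{n+1}$ and $\|x_{n+1}-\bar x_{n+1}\|=O(\alpha_n)$.

Start from $x_0=\bar x_0$ and $x_1=\bar x_1$. If $\bar\alpha$ is small, this argument applies at every step by induction. Hence $x_n-\bar x_n\to0$, and $\{x_n\}$ does not converge. □

## 4 Numerical examples

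The following computations can be checked by hand.

**Example 4.1.** Table 1 locates the threshold. The values $\theta=0.0266$ and $\theta=0.333$ chosen in the experiments of [15] lie below it, and the admissible endpoint $\theta=1/2$ lies above it.

Table 1: Rounded values of $\psi$

| $\theta$ | 0.0266 | 0.333 | 0.4749 | 0.4750 | 0.5 |
|---|---|---|---|---|---|
| $\psi(\theta)$ | −2.652 | −0.312 | −0.00004 | 0.00015 | 0.046 |

**Example 4.2.** Let $\theta=1/2$, and consider the $14$-periodic sequence
$$40,\ 0,\ 38,\ 2,\ 38,\ 4,\ 39,\ 5,\ 41,\ 4,\ 42,\ 2,\ 42,\ 0.$$
This is a known counterexample to (1.5), usually attributed to Troesch. The left side of (1.5) equals
$$\frac2{38}+\frac{80}{40}+\frac{79}{42}+\frac5{43}+\frac{83}{44}+\frac{42}{45}+\frac6{46}=6.9999947\ldots$$
Replacing the zeros by $10^{-5}$ increases the sum by less than $5\cdot10^{-7}$, so $\delta>9\cdot10^{-6}$. After a small generic perturbation, the cyclic shifts of this vector form a $14$-cycle of Algorithm 2 for a pseudomonotone problem in $\mathbb R^{14}$. By Theorem 3.8, no shorter nonconstant cycle exists for this kernel and this $\theta$, in any dimension.

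## 5 Conclusions

For the Itakura–Saito divergence and the algorithms considered here, the passage from the average (1.2) to the dual average (1.3) can be avoided exactly when $\theta\le\theta_*=0.4749\ldots$ Above this value, a weighted Shapiro inequality fails, and its counterexamples give orbits that do not converge. The convergence results hold for all log-determinant barriers.

The threshold is sharp when the dimension is unrestricted and $\theta\in(0,1)$ is constant. We have not determined the threshold in a fixed dimension or for varying $\theta_n$. We also do not know whether the mapping in Theorem 3.10 can be chosen pseudomonotone.

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal., 9, pp. 3–11 (2001).

[2] H.H. Bauschke and J.M. Borwein, Joint and separate convexity of the Bregman distance, Stud. Comput. Math., 8, pp. 23–36 (2001).

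[3] H.H. Bauschke, J.M. Borwein and P.L. Combettes, Bregman monotone optimization algorithms, SIAM J. Control Optim., 42, pp. 596–636 (2003).

[4] Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl., 148, pp. 318–335 (2011).

[5] Z. Chbani and H. Riahi, Weak and strong convergence of an inertial proximal method for solving Ky Fan minimax inequalities, Optim. Lett., 7, pp. 185–206 (2013).

[6] P.N. Choudhury and K.C. Sivakumar, Nesbitt and Shapiro cyclic sum inequalities for positive definite matrices, arXiv:2110.10933 (2021).

[7] A. Clausing, A review of Shapiro's cyclic inequality, in: General Inequalities 6, Birkhäuser, Basel (1992).

[8] V.G. Drinfeld, A cyclic inequality, Math. Notes, 9, pp. 68–71 (1971).

[9] J. Eckstein, Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming, Math. Oper. Res., 18, pp. 202–226 (1993).

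[10] J.-J. Godeme, Inertial Bregman proximal gradient under partial smoothness, arXiv:2501.17542 (2025).

[11] E.K. Godunova and V.I. Levin, Exactness of a nontrivial estimate in a cyclic inequality, Math. Notes, 20, pp. 673–675 (1976).

[12] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[13] F. Hanzely, P. Richtárik and L. Xiao, Accelerated Bregman proximal gradient methods for relatively smooth convex optimization, Comput. Optim. Appl., 79, pp. 405–440 (2021).

[14] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, Acta Math., 115, pp. 271–310 (1966).

[15] L.O. Jolaoso, P. Sunthrayuth, P. Cholamjiak and Y.J. Cho, Analysis of two versions of relaxed inertial algorithms with Bregman divergences for solving variational inequalities, Comput. Appl. Math., 41 (2022).

[16] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math., 22, pp. 77–108 (1934).

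[17] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Matecon, 12, pp. 747–756 (1976).

[18] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton (1970).

[19] S. Sadov, Beyond Shapiro's problem: from cyclic sums to "graphic" sums, arXiv:2212.05968 (2022).

[20] D. Scieur, ABrA-GD: Adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization, arXiv:2609.38741 (2026).

[21] M.V. Solodov and P. Tseng, Modified projection-type methods for monotone variational inequalities, SIAM J. Control Optim., 34, pp. 1814–1830 (1996).

[22] M.K. Tam and D.J. Uteda, Bregman golden ratio algorithms for variational inequalities, arXiv:2208.05102 (2022).

[23] B.A. Troesch, The validity of Shapiro's cyclic inequality, Math. Comp., 53, pp. 657–664 (1989).

[24] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., 38, pp. 431–446 (2000).
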